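\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{A Sampled Multiplier Approach to Communication-Optimal Distributed Optimization with Globally-Coupled Constraints}
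\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how many bits a network must exchange to solve a nonsmooth convex problem with $M$ globally-coupled constraints, consisting of nonlinear inequalities and affine equalities, when each agent controls at most $d\le M$ variables. The $O(1/k)$ guarantees of dual consensus methods amount to order $M/\eps$ numbers per link for accuracy $\eps$. We show that the correct order is $\min\{\sqrt{dM}/\eps,\ d/\eps^2\}$, which is sublinear in the number of constraints and eventually independent of it. A Sampled Method of Multipliers (SMM) attains this bound, up to one logarithmic factor, on every connected graph. For affine constraints, an accelerated variant attains it while keeping the $O(1/k)$ rate. We prove a matching lower bound against arbitrary randomized interactive protocols, for large networks and all $\eps\ge\sqrt d\,M^{-7/10}(\log 2M)^{1/5}$. With scalar agents and constant accuracy, solving the coupled problem takes exponentially fewer bits than agreeing on its multiplier.
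\end{abstract}

\section{Introduction}

In distributed optimization with globally-coupled constraints, each agent chooses its own decision, and the decisions must jointly satisfy $M$ shared constraints. Often each decision is small while $M$ is large. A source chooses one rate in a network with many links, or a generator chooses one output in a grid with many line limits.

The prevailing approach is to make the agents agree on the Lagrange multiplier. Liu, Wu, Wang, and Lu \cite{LWWL25} systematized it in their unified dual consensus algorithm (DUCA) and its proximal variant, which cover several earlier methods or their special cases \cite{FaP23,WWL23} and have $O(1/k)$ objective and feasibility errors. The same rate is obtained in \cite{WWL23,AyH19}. Later work reduces the number of exchanges \cite{XiX26} or studies how it depends on the graph and the constraint matrices \cite{YNRG26}. Each iteration of DUCA sends a vector in $\R^M$ over every link, so its guarantee costs order $M/\eps$ numbers per link for accuracy $\eps$.

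This leaves two questions. Is $M/\eps$ the true cost of the coupled problem? And must the agents agree on a multiplier at all? We show that the answers depend on the dimension $d$ of the local decisions, which the dual formulation hides. The governing quantity is
\begin{equation}\label{eq:B}
\calB(d,M,\eps):=\min\Big\{\frac{\sqrt{dM}}{\eps},\ \frac{d}{\eps^2}\Big\}.
\end{equation}

The contributions are the following.
\begin{enumerate}
\item The Sampled Method of Multipliers (SMM) solves general nonsmooth problems, with nonlinear inequality and affine equality constraints, using $O(\calB\log(NM/\eps))$ bits per link on any connected graph of $N$ agents (Theorem~\ref{thm:bits}). It needs no sparsity, smoothness, or strong convexity.
\item For affine constraints, the accelerated variant Acc-SMM has the same bit cost and the $O(1/k)$ rate of DUCA. It exchanges on average $O(\min\{\sqrt{dM},dk\})$ numbers per iteration instead of $M$ (Theorems~\ref{thm:rate} and~\ref{thm:bits}).
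\item Every protocol needs $\Omega(\calB)$ bits when the network is large and $\calB\le M(M/\log 2M)^{1/5}$ (Theorem~\ref{thm:lower}). Messages, local computation, and the number of rounds are unrestricted. In this range, the order $M/\eps$ is optimal exactly when $d$ is proportional to $M$.
\item Agreeing on an approximate multiplier takes $\Omega(M)$ bits even for $d=1$ and constant accuracy (Proposition~\ref{prop:dual}), where the coupled problem itself takes $O(\log(NM))$ bits per link.
\end{enumerate}

Section~\ref{sec:problem} states the problem and the communication model. Section~\ref{sec:alg} develops the algorithms, and Section~\ref{sec:related} relates them and the proofs to earlier work. Sections~\ref{sec:conv} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:concl} concludes.

\emph{Notation and Definition:} $\calP_X$ is the projection onto $X$, and $\mathbf e_j$ is the $j$th coordinate vector. For matrices, $\norm\cdot$, $\norm\cdot_F$, and $\norm\cdot_*$ are the spectral, Frobenius, and nuclear norms, and $\ip AB=\tr A^TB$. A contraction is a matrix with $\norm A\le1$. Logarithms are natural unless a base is shown. The letters $c,C,c_1,c_2$ and the symbols $O(\cdot)$, $\Omega(\cdot)$ involve only positive absolute constants.

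\section{Problem and Motivation}\label{sec:problem}

The agents $\calV=\{1,\dots,N\}$ of a connected undirected graph solve
\begin{equation}\label{prob}\tag{$\mathcal{CC}$}
\underset{x_i\in X_i,\ i\in\calV}{\text{minimize}}\ \sum_{i}f_i(x_i)\quad\text{subject to}\quad\sum_ig_i(x_i)\le\mathbf 0_m,\quad\sum_ih_i(x_i)=\mathbf 0_p,
\end{equation}
where only agent $i$ knows $X_i\subset\R^{d_i}$, $f_i$, and $\tilde g_i:=(g_i,h_i)$. Put $M:=m+p$, $\calK:=\R_+^m\times\R^p$, $X:=\prod_iX_i$, and
\[
F(\x):=\frac1N\sum_if_i(x_i),\qquad G(\x):=\frac1N\sum_i\tilde g_i(x_i).
\]
Stacked vectors carry the averaged inner product $\ip{\x}{\x'}:=\frac1N\sum_i\ip{x_i}{x_i'}$ and its norm.

\begin{assumption}\label{asp}
Problem \eqref{prob} has the following properties.
\begin{enumerate}
\item Each $X_i$ is a closed convex subset of the unit ball, and $d_i\le d\le M$.
\item On an open convex set containing $X_i$, the functions $f_i$ and $g_i$ are convex, $h_i$ is affine, and $f_i$ and $\tilde g_i$ are $1$-Lipschitz in the Euclidean norm. Also, $\norm{\tilde g_i}\le1$ on $X_i$.
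\item There are an optimal solution $\x^\star$ and a multiplier $y^\star\in\calK$ with $\norm{y^\star}\le1$ such that $F^\star:=F(\x^\star)\le F(\x)+\ip{y^\star}{G(\x)}$ on $X$.
\end{enumerate}
\end{assumption}

The unit bounds fix the scale of $\eps$. Any problem with real-valued convex data, compact local sets, and a Slater point can be rescaled to satisfy them. If some $d_i$ exceeds $M$, our upper bounds hold with $d=M$.

For $0<\eps\le1/12$, a point $\x\in X$ is an \emph{$\eps$-solution} if
\[
|F(\x)-F^\star|\le\eps,\qquad\norm{\calP_\calK[G(\x)]}\le\eps .
\]
These are the two errors used in \cite{LWWL25}, divided by $N$.

In a \emph{protocol}, neighbors exchange bits in rounds. The agents know the graph, may share random bits, and may perform any local computation. The length of each message is determined by the shared randomness and the earlier bits on its link, so that timing carries no free information. A protocol \emph{achieves accuracy $\eps$} if, on every problem satisfying Assumption~\ref{asp}, each agent $i$ outputs $x_i$ and $\x$ is an $\eps$-solution with probability at least $2/3$. Bits are counted in the worst case. A partition $(\calV_1,\calV_2)$ of $\calV$ is a \emph{balanced cut} if $|\calV_1|,|\calV_2|\ge N/3$.

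The following observation shows that a method with cost sublinear in $M$ must avoid solving the dual problem. Let $q(y):=\min_{\x\in X}F(\x)+\ip y{G(\x)}$.

\begin{proposition}\label{prop:dual}
Let $d=1$, and let $(\calV_1,\calV_2)$ be a balanced cut. Suppose that on every problem satisfying Assumption~\ref{asp}, a fixed agent of $\calV_2$ outputs, with probability at least $2/3$, a vector $y\in\calK$ with $\norm y\le2$ and $q(y)\ge F^\star-1/12$. Then at least $M/100-1$ bits cross the cut.
\end{proposition}
\begin{proof}
Draw $v$ uniformly from $\{\pm M^{-1/2}\}^M$. Give each agent of $\calV_1$ the data $X_i=[-1,1]$, $f_i(x)=-x/2$, $h_i(x)=vx$, and give the others zero functions. Then $F^\star=0$, $y^\star=v/2$, and $q(y)=-\frac{|\calV_1|}N|\ip vy-\frac12|$. Success therefore requires $\ip vy\ge1/4$. For a fixed $y$ this has probability at most $e^{-M/128}$, by Hoeffding's inequality. Once the randomness is fixed, $t$ bits allow at most $2^t$ outputs. Hence $2^te^{-M/128}\ge2/3$.
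\end{proof}

\section{Algorithm Development}\label{sec:alg}

An agent with $d$ variables responds to the multiplier through only $d$ linear combinations of its entries. A very sparse random estimate of the multiplier can thus be accurate for the agents while being far from the multiplier itself. We use such estimates inside the method of multipliers.

\subsection{Review of the Method of Multipliers}

For a reference multiplier $y^l\in\calK$ and a penalty $\rho>0$, define
\begin{equation}\label{eq:H}
H_l(u):=\max_{y\in\calK}\Big\{\ip yu-\frac{\norm{y-y^l}^2}{2\rho}\Big\},\qquad\calL_l(\x):=F(\x)+H_l(G(\x)).
\end{equation}
The augmented Lagrangian $\calL_l$ is convex, being a maximum of convex functions. The maximizer in \eqref{eq:H} is $\nabla H_l(u)=\calP_\calK[y^l+\rho u]$, which is $\rho$-Lipschitz in $u$. We write
\[
y_l(\x):=\calP_\calK[y^l+\rho G(\x)],\qquad v_l(\x):=y_l(\x)-y^l .
\]
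The method of multipliers \cite{Roc76} minimizes $\calL_l$ and then replaces $y^l$ by $y_l(\x)$ at the minimizer. Once $y^l$ is known to all agents, any \emph{one} entry of $v_l(\x)$ costs one scalar sum over the network.

\subsection{Sampled Multiplier Estimate}

At each $x_i\in X_i$ there is a matrix $J_i$ with $\norm{J_i}\le1$ whose rows $J_{ij}$ are subgradients of the components $\tilde g_{ij}$. Indeed, by Rademacher's theorem one can take a limit of Jacobians at nearby points of differentiability. Agent $i$ uses such a matrix. The local dimension enters only through
\begin{equation}\label{eq:frob}
\textstyle\sum_{j=1}^M\norm{J_{ij}}^2=\norm{J_i}_F^2\le d .
\end{equation}
Let $J^*y:=(J_i^Ty)_{i\in\calV}$, so that $\norm{J^*y}\le\norm y$.

Given $\x\in X$, a sampling rate $b>0$, and a precision $\delta\in(0,1]$, the estimate $\hat y$ of $y_l(\x)$ is formed as follows.
\begin{enumerate}
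\item Agent $i$ sets $n_{ij}:=\lfloor M\norm{J_{ij}}^2/d\rfloor+1$ and then increases $n_{i1}$ until $\sum_jn_{ij}=2M$, which is possible by \eqref{eq:frob}. It rounds each $\tilde g_{ij}(x_i)$ to a multiple of $\delta/(\rho\sqrt M)$. Denote the average of the rounded vectors by $\hat G(\x)$, and put
\[
p_j:=\frac1N\sum_i\frac{n_{ij}}{2M},\qquad\hat v:=\calP_\calK[y^l+\rho\hat G(\x)]-y^l .
\]
Nothing is transmitted in this step.
\item A Poisson number of independent samples, with mean $b$, is taken. For each sample, a uniformly random agent $i$ draws an index $j$ with probability $n_{ij}/(2M)$. The network then computes $p_j$ and $\hat v_j$ for this index.
\item Every agent forms $\hat y:=y^l+\frac1b\sum_{\text{samples }j}(\hat v_j/p_j)\,\mathbf e_j$.
\end{enumerate}

\begin{lemma}\label{lem:est}
Suppose that Assumption~\ref{asp} holds. Conditionally on $\x$ and $y^l$,
\[
\norm{\E\hat y-y_l(\x)}\le\delta,\qquad\E\norm{J^*(\hat y-\E\hat y)}^2\le\frac{4d}b\big(\norm{v_l(\x)}^2+\delta^2\big).
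\]
\end{lemma}
\begin{proof}
Each sample equals $j$ with probability $p_j>0$, so $\E\hat y=y^l+\hat v$. Also, $\norm{\hat v-v_l(\x)}\le\rho\norm{\hat G(\x)-G(\x)}\le\delta$. Next, $\norm{J^*\mathbf e_j}^2=\frac1N\sum_i\norm{J_{ij}}^2\le2dp_j$. The variance of the compound Poisson sum is therefore $\frac1b\sum_j\hat v_j^2\norm{J^*\mathbf e_j}^2/p_j\le\frac{2d}b\norm{\hat v}^2$.
\end{proof}

\subsection{SMM and Acc-SMM}

Choose positive integers $\rho$ and $L$, and set $k:=\rho L$, $\delta:=1/(7k)$, and $\calY:=\{y\in\calK:\norm y\le2\}$. Both methods start from $y^0=0$ and a point $\z_0\in X$, and run epochs $l=0,\dots,L-1$. Epoch $l$ produces a point $\x^l$, and its last $\z$-iterate becomes the $\z_0$ of the next epoch. Between consecutive epochs, the network computes all of $\hat G(\x^l)$ and sets
\begin{equation}\label{eq:yupd}
y^{l+1}=\calP_\calY[y^l+\rho\hat G(\x^l)].
\end{equation}
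The output is $\bar\x:=\frac1L\sum_l\x^l$. If $L=1$, no full vector is ever exchanged.

\emph{An epoch of SMM.} For $t=0,\dots,4k\rho-1$, form $J_t$ and $\hat y_t$ at $\z_t$ with $b=2d\rho/k$. Take $\s_t$ with $s_{t,i}\in\partial f_i(z_{t,i})$, and set
\begin{equation}\label{eq:smm}
\z_{t+1}=\calP_X\Big[\z_t-\frac1{4k}(\s_t+J_t^*\hat y_t)\Big].
\end{equation}
The point $\x^l$ is the average of $\z_0,\dots,\z_{4k\rho-1}$. When $b$ is small, most steps involve no communication.

\emph{An epoch of Acc-SMM (all $g_i$ affine).} Put $\x_0=\z_0$. For $t=1,\dots,\rho$, let $\w_t=\frac{t-1}{t+1}\x_{t-1}+\frac2{t+1}\z_{t-1}$, form $\hat y_t$ at $\w_t$ with $b=2d\rho$, and set
\begin{align}
\z_t&=\arg\min_{\z\in X}\Big\{F(\z)+\ip{\hat y_t}{G(\z)}+\frac{2\rho}t\norm{\z-\z_{t-1}}^2\Big\},\label{eq:acc}\\
\x_t&=\tfrac{t-1}{t+1}\x_{t-1}+\tfrac2{t+1}\z_t.\nonumber
\end{align}
The point $\x^l$ is $\x_\rho$.

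\subsection{Distributed Implementation}\label{sec:impl}

The updates \eqref{eq:smm} and \eqref{eq:acc} separate across agents. In total, each agent takes $4k^2$ projected subgradient steps in SMM, or $k$ proximal steps in Acc-SMM.

Communication uses a fixed spanning tree. The numbers of samples and the sampling agents are drawn from the shared randomness. For each sample, the sampling agent broadcasts $j$. The integers $n_{ij}$ and the rounded values of $\tilde g_{ij}(x_i)$ are then added along the tree, and the two sums are broadcast. This takes $O(\log(2NMk))$ bits per tree link, and \eqref{eq:yupd} costs at most as much as $M$ samples. All agents receive the same integers, so they hold identical copies of $y^l$ and $\hat y$. The samples of one step are processed together in $O(1)$ sweeps of the tree, each taking time proportional to its depth.

\section{Connections to the Existing Works}\label{sec:related}

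\subsection{Methods for Problem \eqref{prob}}

DUCA \cite{LWWL25} and Augmented Lagrangian Tracking \cite{FaP23} maintain a full multiplier estimate at every agent. Quantization and compression \cite{MEL16,DYDZ25,DHN26} shorten the messages of dual and primal-dual methods. By Proposition~\ref{prop:dual}, however, no method that ends with a bounded near-optimal multiplier at every agent can use $o(M)$ bits. Unlike DUCA, our methods are randomized, use a spanning tree, and need the target accuracy and the scales of Assumption~\ref{asp} in advance.

\subsection{Randomized Methods}

The ingredients of Section~\ref{sec:alg} have centralized antecedents. Rows are sampled by their squared norms in \cite{StV09}, sparse estimates give sublinear algorithms in \cite{CHW12}, and constraints are sampled within an augmented Lagrangian in \cite{Xu20}. The idea of an estimator whose variance is proportional to the squared distance from a reference point, and the resulting square-root trade-off, come from variance reduction \cite{All17,CJST19}. An epoch of Acc-SMM is an accelerated stochastic approximation scheme \cite{Lan12}. The points specific to \eqref{prob} are that the variance is controlled by the dimension of \emph{one} agent, and that the right distribution can be sampled without being communicated. Moreover, sampling from the current Jacobians handles nonsmooth nonlinear constraints.

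\subsection{Communication Lower Bounds}

For minimizing a sum of two convex functions on $\R^n$, Tsitsiklis and Luo \cite{TsL87} proved a bound of $\Omega(n\log(1/\eps))$ bits. Arjevani and Shamir \cite{ArS15} proved that $\Omega(1/\eps)$ rounds are needed under a structural assumption on the algorithm, and asked for multi-round bounds without it. Bit complexities of regression and linear programming are studied in \cite{VWW20,GLP24}. Closest to our Lemma~\ref{lem:core} is the quadratic bound of Dagan, Kur, and Shamir \cite{DKS19} for approximate null vectors, which concerns one-way protocols. None of these results gives the dependence on $d$ in \eqref{eq:B}.

Our proof of Lemma~\ref{lem:core} follows the conditional means of the inputs and inserts extra messages to keep their covariances small. This device is due to Girish, Sinha, Tal, and Wu \cite{GSTW23}. We combine it with a resolvent potential.

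\section{Convergence Analysis}\label{sec:conv}

Both errors are controlled by the gap
\[
\Gamma(\x):=\max_{y\in\calY}\{F(\x)-F^\star+\ip y{G(\x)}\}=F(\x)-F^\star+2\norm{\calP_\calK[G(\x)]}.
\]
Assumption~\ref{asp} gives $F^\star-F(\x)\le\norm{\calP_\calK[G(\x)]}$, and hence
\begin{equation}\label{eq:gap}
\Gamma(\x)\ge\max\{|F(\x)-F^\star|,\ \norm{\calP_\calK[G(\x)]}\}\qquad\forall\x\in X.
\end{equation}
We first record two relations common to both methods.

\begin{proposition}\label{prop:rel}
Suppose that Assumption~\ref{asp} holds.
\begin{enumerate}
\item For every $\x\in X$, with $J$ taken at $\x$,
\begin{equation}\label{eq:key}
\ip{J^*y_l(\x)}{\x-\x^\star}\ge H_l(G(\x))+\frac{\norm{v_l(\x)}^2}{2\rho}.
\end{equation}
\item On every run of SMM or Acc-SMM,
\begin{equation}\label{eq:outer}
\Gamma(\bar\x)\le\frac1L\sum_{l=0}^{L-1}\big(\calL_l(\x^l)-F^\star\big)+\frac2k+4\delta .
\end{equation}
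\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rel}.
\end{proof}

The last term of \eqref{eq:key} has the same form as the variance in Lemma~\ref{lem:est}. The sampling rates are chosen so that it absorbs this variance.

\begin{theorem}[objective and feasibility errors]\label{thm:rate}
Suppose that Assumption~\ref{asp} holds. For all positive integers $\rho$ and $L$, with $k=\rho L$, SMM satisfies $\E\Gamma(\bar\x)\le9/k$. If all $g_i$ are affine, Acc-SMM satisfies $\E\Gamma(\bar\x)\le19/k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The error depends only on the product $\rho L$, so $\rho$ can be chosen to minimize communication.

\begin{theorem}[communication cost]\label{thm:bits}
Let $k_0=\lceil120/\eps\rceil$, $\rho=\min\{k_0,\lceil\sqrt{M/d}\rceil\}$, and $L=\lceil k_0/\rho\rceil$, and abort if more than $48d\rho k$ samples are required. Then, on every connected graph, SMM achieves accuracy $\eps$ with at most
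\[
C\,\calB(d,M,\eps)\log(NM/\eps)
\]
bits on each link. For affine constraints the same holds for Acc-SMM, which uses $O(1/\eps)$ proximal steps and tree sweeps.
\end{theorem}
\begin{proof}
We have $k_0\le k\le2k_0$. By Theorem~\ref{thm:rate}, \eqref{eq:gap}, and Markov's inequality, the method without aborting fails with probability at most $1/6$. The expected number of samples is $8d\rho k$ for SMM and $2d\rho k$ for Acc-SMM, so it aborts with probability at most $1/6$.

If $\rho=k_0$, then $L=1$ and \eqref{eq:yupd} is never used. Otherwise $M\le d\rho^2$, and these updates cost at most as much as $ML\le d\rho k$ samples. Finally, $d\rho k=O(\calB)$, and Section~\ref{sec:impl} gives the cost of a sample.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both terms of \eqref{eq:B} are necessary. The term $d/\eps^2$ follows by counting. The term $\sqrt{dM}/\eps$ can far exceed the length of a description of the solution, and it rests on the following two-party result.

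For even $n$, identify $\mathbb C^{n/2}$ with $\R^n$, so that unitary matrices become real orthogonal matrices. Let Alice hold $U$ and Bob hold $V$, two independent Haar unitary matrices. Call a final transcript \emph{$K$-good} if there are $x,y\in\R^n$ with $\norm x=1$ such that all inputs producing this transcript satisfy
\[
\norm{Ux-y}\le\frac1{4K},\qquad\norm{Vy-x}\le\frac1{4K}.
\]
Such a transcript exhibits an approximate fixed vector of $VU$.

\begin{lemma}\label{lem:core}
Let $K\ge10$ and $n\ge512K^5\lceil\log_2(2n+1)\rceil$. A deterministic two-party protocol whose transcript is $K$-good with probability at least $1/2$ uses more than $nK/400$ bits.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
Let $(\calV_1,\calV_2)$ be a balanced cut of any connected graph, with $|\calV_1|,|\calV_2|\ge\min\{M/d,\eps^{-2}\}$. Every protocol that achieves accuracy $\eps$ sends at least
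\begin{equation}\label{eq:lower}
c\,\min\Big\{\calB(d,M,\eps),\ M\Big(\frac M{\log2M}\Big)^{1/5}\Big\}
\end{equation}
bits across the cut. This holds already for problems with zero objective, boxes as local sets, and affine equality constraints.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:lower}, suppose that $\calV_1$ and $\calV_2$ induce connected subgraphs and that $\eps\ge\sqrt d\,M^{-7/10}(\log2M)^{1/5}$. Then the least number of bits across the cut with which accuracy $\eps$ can be achieved lies between $c\,\calB$ and $C\,\calB\log(NM/\eps)$. On a path, the same bounds hold for the load of the busiest link.
\end{corollary}
\begin{proof}
The condition on $\eps$ makes $\calB$ the smaller term in \eqref{eq:lower}. For the upper bound, apply Theorem~\ref{thm:bits} with a spanning tree that crosses the cut once.
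\end{proof}

\begin{remark}
For $\eps\ge\sqrt{d/M}$, the cost has order $d/\eps^2$, and the optimal method never exchanges a full multiplier. For smaller $\eps$ in the range of Corollary~\ref{cor}, it has order $\sqrt{dM}/\eps$, which is below the guarantee of DUCA by the factor $\sqrt{M/d}$. When $d=M$, the lower bound $\Omega(M/\eps)$ holds already for two agents. On a fixed network, the count of numbers sent by DUCA then has the order of the least possible count of bits.
\end{remark}

\begin{remark}
Theorem~\ref{thm:bits} holds for every $\eps$, but we do not prove that it is tight below the range of Corollary~\ref{cor}. Some restriction is unavoidable, since for fixed $M$ cutting-plane methods have cost polylogarithmic in $1/\eps$. We do not claim that the exponent $7/10$ is the best possible.
\end{remark}

\section{Conclusion}\label{sec:concl}

Up to one logarithmic factor and over the range of Corollary~\ref{cor}, convex optimization with $M$ globally-coupled constraints and $d$-dimensional agents takes $\min\{\sqrt{dM}/\eps,d/\eps^2\}$ bits of communication. Dual consensus has the optimal order when local decisions have dimension comparable to $M$. For smaller decisions, sampling within the method of multipliers is cheaper, and for affine constraints it keeps the $O(1/k)$ rate. It remains open to match the bounds at higher accuracy, and to decide whether nonlinear constraints allow the optimal bit cost with only $O(1/\eps)$ sweeps.

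\appendices

\section{Proof of Proposition~\ref{prop:rel}}\label{app:rel}

1) Write $y=y_l(\x)\in\calK$. Convexity and the feasibility of $\x^\star$ give
\[
\ip{J^*y}{\x-\x^\star}\ge\ip y{G(\x)-G(\x^\star)}\ge\ip y{G(\x)}.
\]
Since $y$ attains the maximum in \eqref{eq:H}, the last term equals the right side of \eqref{eq:key}.

2) For the analysis, define $y^L$ by \eqref{eq:yupd} as well. Let $u=G(\x^l)$ and $y^+=\calP_\calY[y^l+\rho u]$. The point $y^+$ maximizes the strongly concave function in \eqref{eq:H} over $\calY\subset\calK$. Hence, for all $y\in\calY$,
\[
\ip yu-\frac{\norm{y-y^l}^2}{2\rho}+\frac{\norm{y-y^+}^2}{2\rho}\le H_l(u).
\]
Since $\norm{y^{l+1}-y^+}\le\delta$ and $\calY$ has diameter at most $4$, we have $\norm{y-y^{l+1}}^2\le\norm{y-y^+}^2+8\delta$. As $\rho\ge1$,
\[
F(\x^l)+\ip y{G(\x^l)}\le\calL_l(\x^l)+\frac{\norm{y-y^l}^2-\norm{y-y^{l+1}}^2}{2\rho}+4\delta .
\]
Average over $l$, use the convexity of $F+\ip yG$ and $\norm{y-y^0}\le2$, and maximize over $y\in\calY$. \qed

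\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Below, $\E_t$ is the expectation conditional on everything before $\hat y_t$ is drawn. The diameter of $X$ is at most $2$.

\emph{SMM.} Put $\eta=1/(4k)$ and $v_t=v_l(\z_t)$. By Lemma~\ref{lem:est} and \eqref{eq:key},
\[
\E_t\ip{\s_t+J_t^*\hat y_t}{\z_t-\x^\star}\ge\calL_l(\z_t)-F^\star+\frac{\norm{v_t}^2}{2\rho}-2\delta .
\]
Moreover, $\norm{\s_t+J_t^*\E_t\hat y_t}\le1+\norm{y^l}+\norm{v_t}+\delta\le4+\norm{v_t}$. Since $\eta\le1/(4\rho)$ and $2\eta d/b=1/(4\rho)$, Lemma~\ref{lem:est} gives
\[
\frac\eta2\E_t\norm{\s_t+J_t^*\hat y_t}^2\le16\eta+\eta\norm{v_t}^2+\frac{\norm{v_t}^2+\delta^2}{4\rho}\le16\eta+\frac{\norm{v_t}^2}{2\rho}+\delta .
\]
Expand $\norm{\z_{t+1}-\x^\star}^2$ using the nonexpansiveness of $\calP_X$. The terms in $v_t$ cancel, leaving
\[
\calL_l(\z_t)-F^\star\le\frac{\norm{\z_t-\x^\star}^2-\E_t\norm{\z_{t+1}-\x^\star}^2}{2\eta}+16\eta+3\delta .
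\]
Average over all $4k^2$ steps of all epochs. The distances telescope, and the convexity of $\calL_l$ yields
\[
\frac1L\sum_l\E[\calL_l(\x^l)-F^\star]\le\frac2k+\frac4k+3\delta.
\]
With \eqref{eq:outer} and $7\delta=1/k$, we obtain $\E\Gamma(\bar\x)\le9/k$.

\emph{Acc-SMM.} Now $J$ is constant, and $\phi:=H_l\circ G$ is convex with $\rho$-Lipschitz gradient $\nabla\phi=J^*y_l$. Put $\sigma_t=t(t+1)/2$, $v_t=v_l(\w_t)$, and $\xi_t=J^*\hat y_t-\nabla\phi(\w_t)$. We have $\sigma_t\x_t=\sigma_{t-1}\x_{t-1}+t\z_t$, $\x_t-\w_t=(t/\sigma_t)(\z_t-\z_{t-1})$, and $t^2\le2\sigma_t$. Smoothness and convexity therefore give
\[
\sigma_t\calL_l(\x_t)\le\sigma_{t-1}\calL_l(\x_{t-1})+t\big[F(\z_t)+\phi(\w_t)+\ip{\nabla\phi(\w_t)}{\z_t-\w_t}\big]+\rho\norm{\z_t-\z_{t-1}}^2 .
\]
By \eqref{eq:key}, $\phi(\w_t)+\ip{\nabla\phi(\w_t)}{\x^\star-\w_t}\le-\norm{v_t}^2/(2\rho)$. By the strong convexity of the objective in \eqref{eq:acc},
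\[
t\big[F(\z_t)-F^\star+\ip{J^*\hat y_t}{\z_t-\x^\star}\big]\le2\rho\big(\norm{\z_{t-1}-\x^\star}^2-\norm{\z_t-\x^\star}^2-\norm{\z_t-\z_{t-1}}^2\big).
\]
Let $\Psi_t:=\sigma_t(\calL_l(\x_t)-F^\star)+2\rho\norm{\z_t-\x^\star}^2$. Combining these three inequalities,
\begin{align*}
\Psi_t-\Psi_{t-1}&\le-\rho\norm{\z_t-\z_{t-1}}^2-t\ip{\xi_t}{\z_t-\x^\star}-\frac{t\norm{v_t}^2}{2\rho}\\
&\le\frac{t^2\norm{\xi_t}^2}{4\rho}-t\ip{\xi_t}{\z_{t-1}-\x^\star}-\frac{t\norm{v_t}^2}{2\rho}.
\end{align*}
Lemma~\ref{lem:est} gives $\norm{\E_t\xi_t}\le\delta$ and $\E_t\norm{\xi_t}^2\le2\norm{v_t}^2/\rho+3\delta^2$. Since $t\le\rho$, it follows that $\E_t\Psi_t\le\Psi_{t-1}+3t\delta$. Summing over $t$ and dividing by $\sigma_\rho$,
\[
\E[\calL_l(\x^l)-F^\star]\le\frac4{\rho+1}\E\big[\norm{\z_0-\x^\star}^2-\norm{\z_\rho-\x^\star}^2\big]+3\delta .
\]
The average over epochs is at most $16/k+3\delta$, and \eqref{eq:outer} gives $\E\Gamma(\bar\x)\le19/k$. \qed

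\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $\gamma:=1-1/K$. For contractions $A,B\in\R^{n\times n}$, define
\[
\Phi(A,B):=\tr(I-\gamma BA)^{-1}-n=\Phi(B,A).
\]
We evaluate $\Phi$ at the conditional means of $U$ and $V$. A good transcript makes it large, whereas its expectation can grow only slowly. We begin with two auxiliary lemmas.

\begin{lemma}\label{lem:det}
For $T=BA$ we have $\Phi(A,B)\ge-\norm T_*$. If $\norm{Tx-x}\le1/(2K)$ for a unit vector $x$, then $\Phi(A,B)\ge K/2-3-\norm T_*$.
\end{lemma}
\begin{proof}
For $|\zeta|\le1$ with $\zeta\ne1$, we have $\operatorname{Re}\frac\zeta{1-\zeta}\ge-\frac{|\zeta|}{1+|\zeta|}\ge-|\zeta|$. The moduli of the eigenvalues of a matrix sum to at most its nuclear norm. Hence every contraction $T'$ with $I-T'$ invertible satisfies
\begin{equation}\label{eq:weyl}
\tr[(I-T')^{-1}-I]\ge-\norm{T'}_* .
\end{equation}
Taking $T'=\gamma T$ proves the first claim.

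Let $R=(I-\gamma T)^{-1}$, so that $\norm R\le K$. The identity $x=Rx/K+\gamma R(x-Tx)$ gives $\ip x{Rx}\ge K/2$. With respect to $\operatorname{span}(x)\oplus x^\perp$, write
\[
\gamma T=\begin{bmatrix}\tau&r_1^T\\ r_2&T_0\end{bmatrix}.
\]
By the Schur complement formula, the lower right block of $R$ is $(I-T_1)^{-1}$, where $T_1=T_0+r_2r_1^T/(1-\tau)$. For $v\in x^\perp$ and $\alpha=r_1^Tv/(1-\tau)$, the matrix $\gamma T$ maps $(\alpha,v)$ to $(\alpha,T_1v)$. So $T_1$ is a contraction. The difference $T_1-T_0$ has rank at most one and norm at most $2$, whence $\norm{T_1}_*\le\norm T_*+2$. Applying \eqref{eq:weyl} to $T_1$ gives $\Phi(A,B)\ge(K/2-1)-(\norm T_*+2)$.
\end{proof}

\begin{lemma}\label{lem:haar}
We have $\E U=0$ and $\E\ip ZU^2\le4\norm Z_F^2/n$ for all $Z\in\R^{n\times n}$. For every event $\mathcal A$ of probability $\pi>0$,
\[
\norm{\E[U\mid\mathcal A]}_F^2\le\frac8n\log\frac1\pi.
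\]
\end{lemma}
\begin{proof}
Let $\mathsf G$ be an $\frac n2\times\frac n2$ matrix of independent standard complex Gaussians. In its polar decomposition $\mathsf G=U|\mathsf G|$, the factor $U$ is Haar and independent of $|\mathsf G|$, and $\E|\mathsf G|=\mu I$ for a scalar $\mu$. A uniformly chosen singular value of $\mathsf G$ has mean $\mu$, second moment $n/2$, and fourth moment $n^2/2$. H\"older's inequality then gives $\mu^2\ge(n/2)^3/(n^2/2)=n/4$.

With $\mathsf G$ viewed as a real matrix, $\ip Z{\mathsf G}$ is a centered Gaussian of variance at most $\norm Z_F^2$. Since $\E[\mathsf G\mid U]=\mu U$, Jensen's inequality gives the first two claims, as well as $\E e^{\ip ZU}\le e^{2\norm Z_F^2/n}$. For $A=\E[U\mid\mathcal A]$ it follows that $\ip ZA\le\log(1/\pi)+2\norm Z_F^2/n$. Take $Z=nA/4$.
\end{proof}

Now suppose that a protocol as in Lemma~\ref{lem:core} uses at most $t_0:=nK/400$ bits. Put
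\[
\ell:=\lceil\log_2(2n+1)\rceil,\qquad\lambda:=512\ell/n\le K^{-5},\qquad\beta:=16t_0/n=K/25.
\]
The inputs producing any partial transcript form a product set, so $U$ and $V$ remain independent given the transcript. Denote their conditional means by $A$ and $B$. These are contractions. They form martingales starting at $0$, and only the speaker's mean changes at each message.

\textbf{Step 1: keeping the covariances small.} We extend the protocol. After each of her original bits, Alice repeats the following as long as possible. If some $Z$ with $\norm Z_F=1$ gives $\ip ZU$ conditional variance greater than $\lambda$, she sends $\ip ZU$ rounded to the nearest multiple of $n^{-1/2}$. The matrix $Z$ is chosen as a function of the transcript. Since $|\ip ZU|\le\sqrt n$, this \emph{extra message} has $\ell$ bits. Bob does the same with $V$ after each of his original bits. The whole protocol halts early if $\lfloor t_0/\ell\rfloor$ extra messages have been sent.

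The extended protocol has at most $2^{2t_0}$ final transcripts. If $\pi$ is the probability of the observed one, then $\Pr[\log(1/\pi)>2t_0\log2+s]\le e^{-s}$ for $s\ge0$. Thus $\E\log^2(1/\pi)\le(2t_0\log2+\sqrt2)^2\le(2t_0)^2$. Applying Lemma~\ref{lem:haar} to each factor of the product set, the final means satisfy
\begin{equation}\label{eq:mom}
\E\big(\norm A_F^2+\norm B_F^2\big)^2\le\beta^2,\qquad\E\big(\norm A_F^2+\norm B_F^2\big)\le\beta .
\end{equation}

An extra message reduces the variance of the transmitted functional from more than $\lambda$ to at most $1/(4n)$. The increment of the speaker's mean therefore has conditional second moment at least $\lambda/2$. Martingale increments are orthogonal, so by \eqref{eq:mom} the expected number of extra messages is at most $2\beta/\lambda$. The probability of halting early is thus at most $(2\beta/\lambda)(2\ell/t_0)=1/8$.

Consequently, with probability at least $3/8$ the final transcript refines a $K$-good one. In that case $\norm{Ax-y}$ and $\norm{By-x}$ are at most $1/(4K)$ by convexity, so $\norm{BAx-x}\le1/(2K)$. Since $\norm{BA}_*\le\frac12(\norm A_F^2+\norm B_F^2)$, Lemma~\ref{lem:det} and \eqref{eq:mom} show that, at the end,
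\begin{equation}\label{eq:philow}
\E\Phi(A,B)\ge\frac38\Big(\frac K2-3\Big)-\frac K{50}>\frac K{20}.
\end{equation}

\textbf{Step 2: the drift of $\Phi$.} Call an original bit, together with the extra messages that follow it, a \emph{move}. A move has a single speaker. At its start, the conditional covariance operators of both $U$ and $V$ are at most $\lambda I$. Let $\E'$ be the expectation given the transcript at the start of the move.

Consider a move of Alice, with $A'=A+\Delta$ and $\E'\Delta=0$. Put $R=(I-\gamma BA)^{-1}$, $R'=(I-\gamma BA')^{-1}$, and $W:=B\Delta B$. The resolvent identity, used twice, gives
\[
\Phi(A',B)-\Phi(A,B)=\gamma\tr(R^2B\Delta)+\gamma^2\tr(R^2B\Delta R'B\Delta).
\]
The first term has conditional mean zero. For the second, write $R^2B=B+BYB$ and $R'B=B+BY'B$, where $Y=\gamma AR(R+I)$ and $Y'=\gamma A'R'$. Then $\norm Y\le2K^2$, $\norm{Y'}\le K$, and
\[
\tr(R^2B\Delta R'B\Delta)=\tr(W\Delta)+\tr(BYW\Delta)+\tr(WY'B\Delta)+\tr(YWY'W).
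\]
Therefore
\begin{equation}\label{eq:drift}
\E'[\Phi(A',B)-\Phi(A,B)]\le\E'\big[4K^2\norm W_F\norm\Delta_F+2K^3\norm W_F^2\big].
\end{equation}
By symmetry, the same bound holds for a move of Bob, with $\Delta=B'-B$ and $W=A\Delta A$.

\textbf{Step 3: summing the terms $\norm W_F^2$.} Let $\tilde U=U-A$, and let $\Xi$ be the conditional expectation of $\norm{B\tilde UB}_F^2$ given the transcript. It is nonnegative and initially zero. In a move of Alice, $B$ is fixed, and the law of total variance shows that $\Xi$ decreases by $\E'\norm W_F^2$ in expectation.

In a move of Bob, $\tilde U$ is unchanged and is conditionally independent of $B'=B+\Delta$. Let $\mathcal T_B$ be the linear map $Z\mapsto BZB$. In the Hilbert--Schmidt inner product, $\ip{\mathcal T_B}{\mathcal T_{B'}}=\ip B{B'}^2$. Moreover, $\E'\norm{\mathcal T\tilde U}_F^2\le\lambda\norm{\mathcal T}_{\rm HS}^2$ for every fixed linear map $\mathcal T$, and $\E'[\mathcal T_{B'}-\mathcal T_B]=\E'\mathcal T_\Delta$. The expected change of $\Xi$ is thus
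\begin{align*}
&\E'\norm{(\mathcal T_{B'}-\mathcal T_B)\tilde U}_F^2+2\E'\ip{\mathcal T_B\tilde U}{\mathcal T_\Delta\tilde U}\\
&\quad\le\lambda\E'\big[\norm{B'}_F^4-2\ip B{B'}^2+\norm B_F^4\big]+2\lambda\norm B_F^2\,\E'\norm\Delta_F^2\\
&\quad\le2\lambda\big(\E'\norm{B'}_F^4-\norm B_F^4\big).
\end{align*}
The last step uses $\E'\ip B{B'}^2\ge\norm B_F^4$ for the first term. For the second it uses $\E'\norm\Delta_F^2=\E'\norm{B'}_F^2-\norm B_F^2$ and $2s(s'-s)\le s'^2-s^2$.

Summing over all moves, Alice's moves contribute at most $2\lambda\E\norm B_F^4$ to $\E\sum\norm W_F^2$, where $B$ is the final mean. The symmetric argument applies to Bob's moves. By \eqref{eq:mom} and the orthogonality of increments,
\[
\E\sum_{\text{moves}}\norm W_F^2\le2\lambda\beta^2,\qquad\E\sum_{\text{moves}}\norm\Delta_F^2\le\beta .
\]
Initially $\Phi=0$. Hence \eqref{eq:drift} and the Cauchy--Schwarz inequality give, at the end,
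\[
\E\Phi(A,B)\le4K^2\sqrt{2\lambda\beta^3}+4K^3\lambda\beta^2\le\frac{4\sqrt2}{125}K+\frac4{625}<\frac K{20}.
\]
This contradicts \eqref{eq:philow}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let the protocol send at most $t$ bits across the cut. Alice simulates $\calV_1$ and Bob simulates $\calV_2$, which gives a two-party protocol with $t$ bits. On infeasible inputs we cut it off after $t$ bits. All objectives below are zero, so $y^\star=0$ is a multiplier whenever the instance is feasible.

\textbf{Step 1: replication.} Each instance has $\nu\le\min\{|\calV_1|,|\calV_2|\}$ \emph{blocks} on each side. A block consists of at most $d$ variables in $[-d^{-1/2},d^{-1/2}]$ and an affine map into $\R^M$. Each block is given to $r:=\lfloor\min\{|\calV_1|,|\calV_2|\}/\nu\rfloor$ agents, and the remaining agents get zero functions. Note that $r\nu\ge N/6$. Each party averages the outputs of the copies of each of its blocks. At these averages, the sum of the $2\nu$ block maps equals $(N/r)G(\x)$. For an $\eps$-solution, this sum has norm at most $6\nu\eps$.

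\textbf{Step 2: the bound $t\ge c\min\{M,d/\eps^2\}$.} Take $\nu=\lfloor\min\{M/d,1/(144\eps^2)\}\rfloor\ge1$ and $n=\nu d$. Alice holds a uniformly random $u\in\{\pm d^{-1/2}\}^n$, Bob's variables form $w\in\R^n$, and the constraint is $w-u=0$. Each of Alice's block maps is a constant that carries $d$ entries of $-u$. Assumption~\ref{asp} holds.

An $\eps$-solution gives $\norm{w-u}\le6\nu\eps$. The signs of $w$ and $u$ then differ in at most $36d\nu^2\eps^2\le n/4$ places. For a fixed $w$ this has probability at most $\min\{1/2,e^{-n/8}\}$. Once the randomness is fixed, Bob has at most $2^t$ outputs. Hence $t\ge1$ and $2^te^{-n/8}\ge2/3$, which imply $t\ge n/10$.

\textbf{Step 3: the instance for higher accuracy.} Let
\[
Q:=\Big\lfloor\min\Big\{\frac{\sqrt{d/M}}{54\eps},\ c_2\Big(\frac M{\log2M}\Big)^{1/5}\Big\}\Big\rfloor
\]
for a small absolute constant $c_2$. If $Q$ is below any prescribed absolute constant, Step 2 already proves \eqref{eq:lower}. So assume that $Q$ is sufficiently large. It remains to show $t\ge cMQ$.

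Put $n=2\lfloor M/16\rfloor$, $\nu=\lceil4n/d\rceil$, and $D=\sqrt{2n/d}$. Then $\nu\le M/d\le\eps^{-2}$, so Step 1 applies. Also, $D\le\nu\le3D\sqrt{M/d}$.

Kashin's theorem \cite{Kas77} states that, for an absolute constant $\kappa\in(0,1]$, some $n$-dimensional subspace of $\R^{2n}$ satisfies $\norm v_1\ge\kappa\sqrt{2n}\norm v$ for all its elements. Let the rows of $\Pi\in\R^{n\times2n}$ be an orthonormal basis of this subspace. Comparing support functions, the set $\mathcal Z:=\Pi[-d^{-1/2},d^{-1/2}]^{2n}$ contains the ball of radius $\kappa D$ and lies in the ball of radius $D$.

Let $U,V$ be as in Lemma~\ref{lem:core}, and let $a$ be an independent uniformly random unit vector known to both parties. Alice has $2n$ variables, whose image under $\Pi$ is $u\in\mathcal Z$. Bob has $4n$ variables, which likewise give $w,s\in\mathcal Z$. With $\theta:=\kappa D/(4\sqrt Q)$, the constraints are
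\begin{equation}\label{eq:hard}
\tfrac13\big(Uu-w,\ \ Vw-u-s/Q,\ \ \ip au-\theta\big)=0,
\end{equation}
padded with zero rows. Split each party's variables into $\nu$ blocks, and split $\theta$ equally among Alice's blocks. The linear part of each block map has norm at most $\sqrt3/3$, and its constant part has norm at most $1/3$. Thus Assumption~\ref{asp} holds whenever \eqref{eq:hard} is feasible. Alice's maps do not involve $V$, and Bob's do not involve $U$.

\textbf{Step 4: feasibility.} The matrix $S:=VU$ is Haar unitary of order $n'=n/2$. We use the classical identity $\E|\tr_{\mathbb C}S^j|^2=\min\{j,n'\}$ for $j\ge1$ \cite{DiE01}. For a fixed complex matrix $Z$, we also have $\E|a^*Za|^2=(|\tr Z|^2+\tr ZZ^*)/(n'(n'+1))$. Together these give $\E\ip a{S^ja}^2\le4/n$. By Markov's inequality, the event
\begin{equation}\label{eq:event}
\textstyle\sum_{j=1}^{2Q}|\ip a{S^ja}|\le\frac14
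\end{equation}
has probability at least $1-16Q/\sqrt n\ge5/6$. On this event, Gershgorin's theorem gives
\begin{equation}\label{eq:gram}
\textstyle\norm{\sum_j\alpha_jS^ja}^2\le\frac32\sum_j\alpha_j^2
\end{equation}
for every real sequence supported on at most $2Q$ consecutive integers.

Let $u^\circ=\sum_{|j|<Q}(1-|j|/Q)S^ja$. By \eqref{eq:event} and \eqref{eq:gram},
\[
\ip a{u^\circ}\ge\tfrac12,\qquad\norm{u^\circ}^2\le2Q,\qquad\norm{Su^\circ-u^\circ}^2\le3/Q.
\]
The vectors $u=\theta u^\circ/\ip a{u^\circ}$, $w=Uu$, and $s=Q(Su-u)$ therefore have norm at most $\kappa D$. They lie in $\mathcal Z$ and satisfy \eqref{eq:hard}.

\textbf{Step 5: a solution is an approximate fixed vector.} Assume \eqref{eq:event}, and let $(u,w,s)$ come from an $\eps$-solution. By Step 1, the vector in parentheses in \eqref{eq:hard} has norm at most $18\nu\eps\le54D\eps\sqrt{M/d}\le D/Q$. Since $\norm s\le D$ and $Q$ is large,
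\begin{equation}\label{eq:res}
\norm{Uu-w}\le\frac DQ,\quad\norm{Vw-u}\le\frac{2D}Q,\quad\norm{Su-u}\le\frac{3D}Q,\quad\ip au\ge\frac\theta2 .
\end{equation}
We claim that $u$ is not small. For $Q'=\lfloor(\kappa/96)^2Q\rfloor\ge1$, we have the identity
\[
a=\frac1{Q'}\sum_{j=0}^{Q'-1}S^ja+(I-S)\sum_{j=0}^{Q'-1}\Big(1-\frac{j+1}{Q'}\Big)S^ja .
\]
Take the inner product with $u$, and use \eqref{eq:gram}, \eqref{eq:res}, and $\norm{(I-S)^Tu}=\norm{Su-u}$. This gives
\[
\frac{\kappa D}{8\sqrt Q}\le\frac{2\norm u}{\sqrt{Q'}}+\frac{6D\sqrt{Q'}}Q\le\frac{2\norm u}{\sqrt{Q'}}+\frac{\kappa D}{16\sqrt Q}.
\]
Hence $\norm u\ge c_1D$ for an absolute constant $c_1\in(0,1]$.

\textbf{Step 6: reduction to Lemma~\ref{lem:core}.} Fix a $(D/Q)$-net of the ball of radius $D$ with at most $(3Q)^n$ points. After the protocol, Alice and Bob send the net points $\hat u$ and $\hat w$ nearest to $u$ and $w$. Alice then sends one bit stating whether $\norm{U\hat u-\hat w}\le4D/Q$, and Bob sends one stating whether $\norm{V\hat w-\hat u}\le4D/Q$.

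By Steps 4 and 5, with probability at least $\frac56\cdot\frac23>\frac12$ both answers are positive and $\norm{\hat u}\ge c_1D/2$. The transcript is then $K$-good for $K=\lfloor c_1Q/32\rfloor$, with $x=\hat u/\norm{\hat u}$ and $y=\hat w/\norm{\hat u}$. Fix $a$ and all random bits so that this probability remains at least $1/2$. For small $c_2$ and large $Q$, the hypotheses of Lemma~\ref{lem:core} hold, and so
\[
t+2\lceil n\log_2(3Q)\rceil+2>nK/400 .
\]
Since $K$ is proportional to $Q$ and $Q$ is large, $t\ge cMQ$. \qed

\end{document}
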